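# Sharp Dimension Limits for Consistent Model Selection Using Wald Statistics: Gaussian Covariates and Many Active Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The knock-one-out (KOO) Wald method selects the variables whose Wald statistics in the full model exceed $n^{1/4}$ in absolute value. We determine how many variables $k$ it can handle when the covariates are Gaussian with well-conditioned covariance, the nonzero coefficients are of order one, and their number $k_1$ grows faster than $\log^2 n$. The limit is $n/2$ in Poisson regression. In the Cox model with independent censoring it is the asymptotic number of observed failures. In logistic regression it is $c_*n/\gamma$, where $\gamma$ is the standard deviation of the linear predictor and $c_*$ is an explicit constant. The method is consistent when the ratio of $k$ to the limit stays bounded below one, and it selects nothing when the ratio stays bounded above one.

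We then consider all selection methods for logistic regression. For independent standard normal covariates and $k_1\le k/2$ nonzero coefficients with absolute values in $[1,2]$, the necessary and sufficient sample size is of order
$$k_1\{\log(k/k_1)+\sqrt{\log k}\}.$$
When $k_1\asymp k$, this is $k\sqrt{\log k}$, against $k^{3/2}$ for the KOO-Wald method. A Wald-type rule based on a constrained likelihood attains this order.

*AMS 2000 Subject Classification:* primary 62J12; secondary 62N02, 62C20

*Key Words and Phrases:* KOO Method, Consistency, Phase Transition, Logistic Regression, Poisson Regression, Cox Proportional Hazards Model, Support Recovery

## 1. Introduction

This paper studies how many explanatory variables a consistent selection method can handle in generalized linear models and Cox models. For multivariate linear regression, Bai et al. (2024) showed that KOO methods remain consistent when $k$ is proportional to $n$. Sakurai, Fujikoshi and Yamada proposed the KOO-Wald method for nonlinear models. They proved its consistency for $k=O(n^a)$, $a<1/2$, assuming that the maximum likelihood estimator has its usual large-sample behavior.

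Their experiments use many coefficients of absolute value between 1 and 2. The method works well at $k/n=1/4$ for Poisson and Cox regression, but poorly for logistic regression. They leave two questions open: how far the dimension condition can be relaxed, and whether logistic regression admits a faster method. We answer both for Gaussian covariates.

With many coefficients of fixed size, the standard deviation $\gamma$ of the linear predictor diverges. The exact theory for $k\asymp n$ assumes bounded $\gamma$; see Candès and Sur (2020), Sur and Candès (2019) and Zhao et al. (2022) for logistic regression, and Zhang et al. (2022) for the Cox model. For large $\gamma$, existence and estimation error have been determined up to constant or logarithmic factors by Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024) and Chardon et al. (2024) for logistic regression, and by Lerasle and Roche (2026) for Poisson regression. Those results do not give the exact range in which all Wald decisions are simultaneously correct.

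For selection from binary responses by arbitrary methods, counting bits shows that order $k_1\log(k/k_1)$ observations are necessary. Thresholding marginal correlations shows that order $k_1\log k$ suffice; see, for example, Neykov et al. (2016). These bounds differ in order when $k_1=k^{1-o(1)}$. Scarlett and Cevher (2017) obtained a lower bound of order $k\sqrt{\log k}$ for a dense one-bit model whose coefficients have a known magnitude that shrinks like $\sqrt{\log k/k}$. There the bound is caused by noise. Our lower bound holds for coefficients of order one, and its cause is that their magnitudes are unknown.

The results and their restrictions are as follows:

- Result 1: For coefficients of order one and $k_1\gg\log^2n$, we find the dimension limit of the KOO-Wald method, with its constant, in Poisson, Cox and logistic regression.
- Result 2: Under the same conditions, a modified rule for logistic regression is consistent once $n\ge Ck\sqrt{\log k}$.
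- Result 3: For independent covariates and coefficients of absolute value in $[1,2]$, we find the optimal order of the sample size in logistic regression for every $k_1\le k/2$. When $k_1\asymp k$, neither of the two standard bounds is sharp.
- Restriction: The covariates are Gaussian throughout, and the constants in Results 2 and 3 are not optimized.

Section 2 fixes the notation. Section 3 gives the dimension limits and a consequence for bootstrap selection probabilities. Section 4 treats optimal selection in logistic regression, and Section 5 concludes. The proofs are in the Appendix.

## 2. Notations and Preliminaries

We observe $n$ independent subjects with covariates $x_i\sim N_k(0,\Sigma)$ and linear predictors $\eta_i=\beta_0+x_i'\beta$. Write $\sigma(t)=1/(1+e^{-t})$. The models are:

$$\begin{aligned}
\text{Poisson regression:}\quad& y_i\sim\mathrm{Po}(e^{\eta_i}),\\
\text{Logistic regression:}\quad& y_i\in\{-1,1\},\quad P(y_i=1\mid x_i)=\sigma(\eta_i),\\
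\text{Cox model:}\quad& P(Y_i>t\mid x_i)=\exp\{-\Lambda_0(t)e^{\eta_i}\},\quad\beta_0=0.
\end{aligned}$$

In the first two models the intercept is fitted and always retained. In the Cox model we observe $\min(Y_i,Y_i^c)$ and $I(Y_i\le Y_i^c)$, where $Y_i^c$ is a censoring time, and we use the partial likelihood. Put
$$\boldsymbol j_*=\{j:\beta_j\ne0\},\qquad k_1=|\boldsymbol j_*|,\qquad \boldsymbol J=(\operatorname{sign}\beta_j)_{j=1}^k,\qquad\gamma^2=\beta'\Sigma\beta .$$

We say that the estimator $\hat\beta$ exists if the likelihood, or partial likelihood, has a unique maximizer. Let $\hat H$ be the observed information at that point. The Wald statistics and the KOO-Wald decisions are
$$T_j=\frac{\hat\beta_j}{\sqrt{(\hat H^{-1})_{jj}}},\qquad \hat J_j=\operatorname{sign}(T_j)\,I(|T_j|>n^{1/4}),\qquad\hat{\boldsymbol j}=\{j:\hat J_j\neq0\}.$$
If the estimator does not exist, we set $\hat{\boldsymbol J}=0$.

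## 3. Main result

We let $n\to\infty$ under the following assumptions, in which $B\ge1$ is a fixed constant.

**A0** Covariates: The eigenvalues of $\Sigma$ lie in $[1/B,B]$.

**A1** Coefficients: $|\beta_0|\le B$, and $1/B\le|\beta_j|\le B$ for $j\in\boldsymbol j_*$.

**A2** Many active variables: $k_1/\log^2n\to\infty$.

**A3** Cox model: $\Lambda_0$ is continuous and increases strictly from $0$ to $\infty$ on $[0,\infty)$. The $Y_i^c\in(0,\infty]$ are i.i.d. and independent of the covariates and failure times. Neither $\Lambda_0$ nor the censoring law depends on $n$. Write $q=P(Y_i^c=\infty)$.

Thus $\gamma^2\asymp k_1$. Nothing is assumed about the estimator. With $G\sim N(0,1)$, define
$$\Psi(s)=\sqrt{\frac2\pi}\int_{-\infty}^\infty \mathrm E(G-st)_+^2\,\sigma(t)\,dt,\qquad c_*=\min_{s>0}\Psi(s).$$
The function $\Psi$ is convex and tends to infinity as $s\to0$ and as $s\to\infty$, so the minimum is attained at some $s_*$. Numerical integration gives $c_*\approx1.0$. Define
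$$k^*=\begin{cases}n/2&\text{in Poisson regression},\\ (1+q)n/2&\text{in the Cox model},\\ c_*n/\gamma&\text{in logistic regression}.\end{cases}$$

**Theorem 3.1.** *Assume A0 to A2, and also A3 in the Cox model.*

*(i) Suppose that $\limsup k/k^*<1$. There is a constant $C$ such that, with probability tending to one, the estimator exists and*
$$\max_{j\notin\boldsymbol j_*}|T_j|\le(\log n)^C,\qquad\min_{j\in\boldsymbol j_*}\operatorname{sign}(\beta_j)T_j\ge n^{1/3}(\log n)^{-C}.\tag{1}$$
*In particular, $P(\hat{\boldsymbol J}=\boldsymbol J)\to1$. In Poisson regression, each $(\hat\beta_j-\beta_j)/\sqrt{(\hat H^{-1})_{jj}}$ is also asymptotically standard normal.*

*(ii) Suppose that $\liminf k/k^*>1$. Then $P(\hat{\boldsymbol j}=\emptyset)\to1$. With probability tending to one, the logistic and Cox estimators do not exist, and the Poisson estimator either does not exist or has $\max_j|T_j|\le1/n$.*

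In the first two models, $k^*$ is asymptotically the number of positive counts or of observed failures. One such observation per variable is therefore enough. Without censoring, the Cox model allows every limiting ratio $k/n<1$.

The Poisson failure is an extreme form of the effect of Hauck and Donner (1977). Even when the estimator exists, the standard errors overwhelm every estimated coefficient.

In logistic regression with $k_1\asymp k$, the limit is reached at $k\asymp n^{2/3}$. The order $n/\gamma$ for existence is due to Chardon et al. (2024), and $c_*/\gamma$ is the large-$\gamma$ form of the formula of Candès and Sur (2020). The theorem shows that this boundary is exact when $\gamma$ grows with $n$, and that selection succeeds all the way up to it.

### 3.1. Estimation of Selection Probabilities

Let $p_j=P(j\in\hat{\boldsymbol j})$. Let $\hat p_j$ be the proportion of bootstrap samples in which $j$ is selected. Here each bootstrap sample consists of $n$ subjects drawn with replacement, and Breslow's convention is used for ties.

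**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose that*
$$1-e^{-1}<\liminf k/k^*\le\limsup k/k^*<1.$$
*Then $\min_{j\in\boldsymbol j_*}p_j\to1$, whereas $\max_j\hat p_j\to0$ in probability.*

The loss of distinct observations is also used by Park and Lee (2026) to study separation in logistic bootstrap samples.

### 3.2. Relation to the Numerical Experiments

The experiments of Sakurai, Fujikoshi and Yamada use uniform covariates, so this comparison is only indicative. At $n=200$ and $k=50$, their settings $k_1=25$ and $k_1=50$ have $\gamma\approx4.4$ and $\gamma\approx6.2$.

| Model | $k^*$ for $k_1=25,\ 50$ | Reported probability of the true model |
|---|---|---|
| Poisson | 100, 100 | 1.00, 1.00 |
| Cox (no censoring) | 200, 200 | 0.96, 0.98 |
| Logistic | about 46, 33 | 0.00, 0.00 |

Only the logistic settings have $k>k^*$.

## 4. Optimal Selection in Logistic Regression

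### 4.1. A Faster Method

Let $\hat\Sigma=n^{-1}\sum_i x_ix_i'$, fix a constant $A$, and put $R=A^2\sqrt{\log k}$. Let $(\tilde\beta_0,\tilde\beta)$ maximize the logistic likelihood over $(b_0,b)$ subject to
$$b'\hat\Sigma b\le2R^2 .$$
Norm constraints for nearly separable data were also studied by Kuchelmeister and van de Geer (2024). Define
$$\tilde T_j=\frac{\sqrt k\,\tilde\beta_j}{\sqrt{(\hat\Sigma^{-1})_{jj}}},\qquad\tilde J_j=\operatorname{sign}(\tilde T_j)\,I\big(|\tilde T_j|>A\sqrt{\log k}\big).$$
This rule needs one convex fit, and it does not use $\Sigma$, $k_1$ or $\gamma$.

**Theorem 4.1.** *Assume A0 to A2 in the logistic model. There is $A_0$, depending only on $B$, such that for every fixed $A\ge A_0$,*
$$n\ge A^2k\sqrt{\log k}\quad\text{implies}\quad P(\tilde{\boldsymbol J}=\boldsymbol J)\to1 .$$

### 4.2. The Necessary and Sufficient Sample Size

Let $\mathcal B(k,k_1)$ be the set of vectors in $\mathbb R^k$ with exactly $k_1$ nonzero entries, all of absolute value in $[1,2]$. The next theorem does not assume A2, and it allows $k>n$.

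**Theorem 4.2.** *Consider logistic regression with $\Sigma=I$ and $\beta_0=0$. Let $k\to\infty$ with $1\le k_1\le k/2$, and put*
$$n^*=k_1\{\log(k/k_1)+\sqrt{\log k}\}.$$
*There are absolute constants $c,C>0$ with the following properties.*

*(i) If $n\ge Cn^*$, there is a procedure, using $k_1$ and at most $k$ convex fits, that recovers $\boldsymbol J$ with probability tending to one uniformly over $\mathcal B(k,k_1)$.*

*(ii) If $n\le cn^*$, every procedure $\check{\boldsymbol j}$, possibly randomized and using $k_1$, satisfies*
$$\inf_{\beta\in\mathcal B(k,k_1)}P_\beta(\check{\boldsymbol j}=\boldsymbol j_*)\to0 .$$

For $k_1=\lfloor k/2\rfloor$, Theorem 4.1 is therefore optimal up to a constant. In this case Poisson and Cox regression need a bounded number of observations per variable. Logistic regression needs order $\sqrt{\log k}$ per variable with the best method, and order $\sqrt k$ with the KOO-Wald method.

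The idea behind (ii) is that the labels are sensitive to a small change of the predictor only near the classification boundary. There, the unknown magnitudes of the other coefficients can imitate one additional variable. The proof constructs this imitation as a smooth vector field and bounds its cost.

## 5. Concluding Remarks

For Gaussian covariates and many coefficients of order one, the KOO-Wald method has a sharp dimension limit. It is proportional to $n$ in Poisson and Cox regression and to $n/\gamma$ in logistic regression. A constraint on the fit removes most of the logistic deficit. For dense models, the remaining factor $\sqrt{\log k}$ cannot be removed by any method.

We have not treated non-Gaussian covariates, the critical case $k/k^*\to1$, or the optimal constant in Theorem 4.2. The choice of $A$ in finite samples also needs study.

## Appendix: Proofs

### A1 Common Tools

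The letters $c,C$ denote positive constants that may change between lines. "Whp" means with probability tending to one. Matrix norms are operator norms. We use standard Gaussian and Bernstein bounds (Vershynin, 2018). In particular, for $p\le n$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

We also use Gordon's (1988) inequality in the form given by Thrampoulidis et al. (2015). Let $\mathbf G$ be a standard Gaussian matrix, $G,h$ independent standard Gaussian vectors, $S_1,S_2$ compact sets, and $\psi$ a continuous function. Then
$$P\Big(\min_{a\in S_1}\max_{b\in S_2}\{a'\mathbf Gb+\psi(a,b)\}<t\Big)\le2P\Big(\min_{a\in S_1}\max_{b\in S_2}\{\|b\|G'a+\|a\|h'b+\psi(a,b)\}\le t\Big).\tag{2}$$

In proving Theorem 3.1 we may assume $k<n$, since otherwise the estimator is not unique. Put $N=n/\gamma$. Then
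$$\gamma/\log n\to\infty,\qquad\gamma^2\le Ck,\qquad N\ge c\sqrt n .$$

**Coordinates.** Let the columns of $Q$ be an orthonormal basis of $(\Sigma^{1/2}\beta)^\perp$. Put $g_i=x_i'\beta/\gamma$ and $z_i=Q'\Sigma^{-1/2}x_i$. The matrix $Z$ with rows $z_i'$ is standard Gaussian and independent of $g$ and the responses.

Write a coefficient vector as $b=\alpha\beta+\Sigma^{-1/2}Qv$, and put $a=b_0-\alpha\beta_0$. Its predictor and its coordinates are
$$u_i=a+\alpha\eta_i+z_i'v,\qquad b_j=\alpha\beta_j+\omega_j'v,\qquad\|\omega_j\|\le C,$$
where the $\omega_j$ are deterministic. Write $\theta=(a,\alpha,v)$, omitting $a$ in the Cox model. The true value is $\theta_*=(0,1,0)$.

Replacing $Z$ by $ZO$, with $O$ orthogonal, replaces $\hat v$ by $O'\hat v$. Hence $\hat v$, set to zero when it is undefined, is spherically symmetric, as observed by Zhao et al. (2022). Consequently
$$P\big(|\omega_j'\hat v|>t\|\omega_j\|\,\|\hat v\|/\sqrt{k-1}\big)\le2e^{-t^2/2}.\tag{3}$$
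The same holds for the constrained estimator of Section 4.

**Lemma A.1.** *Let $W$ have independent rows $w_1',\dots,w_n'\in\mathbb R^p$. Suppose that $w_i'\vartheta$ has density at most $C_0$ for every unit vector $\vartheta$. Partition the rows into $J$ fixed blocks, where $J\log n=o(n)$, and fix $\varepsilon>0$.*

*There is $c=c(C_0,\varepsilon)>0$ such that, for large $n$ and outside an event of probability $e^{-n}$, the bound $\|W\|\le C_0\sqrt n$ implies*
$$\sum_{i\in I}|w_i'\vartheta-f_i|\ge cn\|\vartheta\|$$
*for all $\vartheta$, all $f$ constant on each block, and all $I$ with $|I|\ge p+\varepsilon n$. If $J=1$, then $\|\vartheta\|$ may be replaced by $\|\vartheta\|+|f_1|$.*

*Proof.* Suppose that the sum is at most $\delta n$ for a unit $\vartheta$. Clipping $f$ to $[-C_0\sqrt n,C_0\sqrt n]$ does not increase it. Round $\vartheta$ to a $\delta$-net of size at most $(3/\delta)^p$, and round $f$ to a $\delta$-grid of size $e^{o(n)}$.

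The sum is now at most $C\delta n$, so at least $p+\varepsilon n/2$ terms are at most $2C\delta/\varepsilon$. A union bound gives probability at most
$$2^ne^{o(n)}(3/\delta)^p(C'\delta/\varepsilon)^{p+\varepsilon n/2},$$
which is below $e^{-n}$ for small fixed $\delta$. For $J=1$, combine the result with the lower bound $\varepsilon n|f_1|-C_0n\|\vartheta\|$. ∎

By the Cauchy–Schwarz inequality, the lemma also bounds the sum of squares from below by $c^2n\|\vartheta\|^2$. Its density condition holds for $w_i=(\xi_i,z_i)$ whenever $\xi_i$ has bounded density and is independent of $z_i$.

**Lemma A.2.** *Let $D\subset\{1,\dots,n\}$ and $a\in\mathbb R^n$ be independent of $Z$, and let $r>0$. The probability that no $v$ with $\|v\|\le r$ satisfies*
$$z_i'v=a_i\quad(i\in D),\qquad z_i'v\le a_i\quad(i\notin D)$$
*is at most $2P(\mathcal Q\ge\chi^2_{k-1})$, where*
$$\mathcal Q=\sum_{i\in D}(G_i-a_i/r)^2+\sum_{i\notin D}(G_i-a_i/r)_+^2 .$$
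*The standard normal variables $G_i$ and the chi-squared variable are independent of each other and of $(D,a)$.*

*Proof.* If there is no solution, separation of convex sets gives a unit vector $w$, with $w_i\le0$ off $D$, such that $\max_{\|v\|=r}w'Zv<w'a$. By (2), this has probability at most $2P(\max_ww'(a/r-G)\ge\|h\|)$. The maximum over such $w$ is at most $\sqrt{\mathcal Q}$. ∎

Let $L$ be the negative log likelihood, or negative log partial likelihood. Its sublevel set $\mathcal L=\{\theta:L(\theta)\le L(\theta_*)\}$ is convex.

**Lemma A.3.** *Let $\nu\ge cn^{2/3}$ and $l=(\log n)^C$. Then (1) holds whp if the following hold whp:*

- *(a) $\mathcal L$ is bounded, and $\nabla^2L\succeq(\nu/l)I$ on $\mathcal L$;*
- *(b) $\hat\alpha\ge1/l$;*
- *(c) $\|\nabla L(\theta_*)\|^2\le l\nu k$;*
- *(d) $\max_j\hat H_{jj}\le l\nu$.*

*Proof.* By (a) and (c), the estimator exists and $\|\hat v\|\le l^{3/2}\sqrt{k/\nu}$. By (3), whp
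$$\max_j|\hat\beta_j-\hat\alpha\beta_j|\le Cl^{3/2}\sqrt{\log k/\nu}.$$
In the original coordinates,
$$1/(\hat H^{-1})_{jj}=\min\{\Delta'\hat H\Delta:\Delta_j=1\}.\tag{4}$$
Since $|b_j|\le C\|\theta\|$, conditions (a) and (d) place (4) between $c\nu/l$ and $l\nu$. Now use (b) and A1. ∎

### A2 Proof of Theorem 3.1 for Poisson Regression

**Part (i).** Choose $\varepsilon>0$ with $k\le(1/2-2\varepsilon)n$ for large $n$. Whp at least $(1/2-\varepsilon)n$ rows have $g_i\ge\varepsilon$. Apply Lemma A.1 to these rows, with $w_i=(g_i,z_i)$ and one block. Writing $\bar x_i=(1,x_i')'$ and $\mu_i=e^{\eta_i}$, we obtain
$$H:=\sum_i\mu_i\bar x_i\bar x_i'\succeq cne^{\varepsilon\gamma}I .$$
The score $U=\sum_i\bar x_i(y_i-\mu_i)$ satisfies $\mathrm E(U'H^{-1}U\mid x_1,\dots,x_n)=k+1$. Hence $U'H^{-1}U\le n^2$ whp.

On the ellipsoid $\Delta'H\Delta\le25n^2$, whp
$$\max_i|\bar x_i'\Delta|\le\epsilon_n:=Cne^{-\varepsilon\gamma/2}.$$
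By A2, $\epsilon_n$ decreases faster than every power of $n$. The Hessian on this ellipsoid lies between $e^{-\epsilon_n}H$ and $e^{\epsilon_n}H$. By convexity, the estimator exists and its error lies in the ellipsoid. The score equation shows that this error differs from $H^{-1}U$ by $O(n\epsilon_n)$ in the $H$-norm.

Thus, uniformly in $j$,
$$\frac{\hat\beta_j-\beta_j}{\sqrt{(\hat H^{-1})_{jj}}}=\sum_ic_{ij}(y_i-\mu_i)+o(1),\qquad\sum_ic_{ij}^2\mu_i=1,\quad|c_{ij}|\le\epsilon_n,$$
where the $c_{ij}$ depend only on the covariates. Lyapunov's theorem gives asymptotic normality, and Bernstein's inequality bounds the maximum over $j$ by $C\sqrt{\log n}$ whp. The standard errors are at most $\epsilon_n$, so (1) follows.

**Part (ii).** Let $k\ge(1/2+\varepsilon)n$ and $D=\{i:y_i>0\}$. Then $|D|=n/2+o_p(n)$. Whp all $i$ satisfy $y_i\le n^2\mu_i$, and all $i$ with $\mu_i>n$ satisfy $y_i\ge\mu_i/2$. Therefore
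$$|\log y_i-\eta_i|\le2\log n\quad(i\in D),\qquad\eta_i\le\log n\quad(i\notin D).$$

Apply Lemma A.2 with $r=\delta\gamma$, taking $a_i=\log y_i-\eta_i$ on $D$ and $a_i=-\eta_i-r$ off $D$. The first sum in $\mathcal Q$ is $n/2+o_p(n)$. Whp the second is at most
$$\sum_i(G_i+2+g_i/\delta)_+^2I(g_i\le\delta)\le C\delta n .$$
Take $\delta$ small and fixed. Then whp some parameter has fitted means equal to $y_i$ on $D$ and at most $e^{-r}$ off $D$.

Suppose that the estimator exists, with fitted means $\hat\mu_i=e^{\hat\eta_i}$. Comparison with this parameter gives
$$\sum_{i\in D}\{\hat\mu_i-y_i-y_i\log(\hat\mu_i/y_i)\}+\sum_{i\notin D}\hat\mu_i\le ne^{-r}.$$
All terms are nonnegative. Hence $\hat\mu_i\le ne^{-r}$ off $D$. On $D$ we have $|\hat\eta_i-\log y_i|\le1$, and so $|\hat\eta_i|\le n$ whp.

The restriction of $Z_D$ to $\omega_j^\perp$ is a standard Gaussian matrix with at least $k-2$ columns. Whp it has full row rank and least singular value at least $c\sqrt n$, for all $j$. So there is $v^j$ with
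$$\omega_j'v^j=0,\qquad Z_Dv^j=\hat\eta_D,\qquad\|v^j\|\le Cn .$$
The parameter $\hat\theta-(0,0,v^j)$ has $j$th coefficient $\hat\beta_j$, and its predictor vanishes on $D$. By (4),
$$T_j^2\le\sum_{i\notin D}\hat\mu_i(\hat\eta_i-z_i'v^j)^2\le Cn^4(ne^{-r})^{1/2}\le n^{-2}.$$
Here we used $\max_i\|z_i\|\le C\sqrt n$ and $\mu\log^2\mu\le C\sqrt\mu$ for $\mu\le1$. ∎

### A3 Proof of Theorem 3.1 for the Cox Model

Put $s_i=-\log\Lambda_0(Y_i)=\eta_i-\xi_i$, where $\xi_i$ has density $e^{t-e^t}$ and is independent of $x_i$. Put $s_i^c=-\log\Lambda_0(Y_i^c)$ and $\zeta_i=\max(s_i,s_i^c)$. The set of failures is $D=\{i:s_i\ge s_i^c\}$, and $|D|=k^*+o_p(n)$. We have
$$L=\sum_{i\in D}\log S_i,\qquad S_i=\sum_{l:\zeta_l\le s_i}e^{u_l-u_i}\ge1 .$$
Whp, $\max_i(|\eta_i|+|s_i|)\le C\gamma\sqrt{\log n}$ and $\|\xi\|+\|Z\|\le C\sqrt n$.

**Part (i).** Let $k\le k^*-3\varepsilon n$. We verify Lemma A.3 with $\nu=n$.

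*Step 1: the loss at the true value.* For every real $s$,
$$\mathrm E\{e^{\eta_l-s}I(s_l\le s)\}=\mathrm E\{e^{\eta_l-s}\exp(-e^{\eta_l-s})\}\le1/\gamma,$$
because the density of $\eta_l$ is at most $1/\gamma$. At $\theta_*$, the mean of $S_i$ given subject $i\in D$ is therefore at most $1+Ne^{-\xi_i}$. Since $\log S_i\le\log N+\log(1+S_i/N)$, Jensen's inequality gives
$$L(\theta_*)\le|D|\log N+O_p(n).\tag{5}$$

*Step 2: a lower bound by blocks.* Order the failures by decreasing $s_i$. Form consecutive blocks $B_1,\dots,B_J$ of size $m$, leaving out fewer than $m$ failures at the end. Let $\bar u_t$ be the mean of $u$ on $B_t$, and put
$$\psi_t=\log\Big(m^{-1}\sum_{l\in B_t}e^{u_l-\bar u_t}\Big)\ge0 .$$
For $i\in B_t$ with $t<J$, the risk set contains $B_{t+1}$. Hence
$$\log S_i=\log m+\bar u_{t+1}+\psi_{t+1}-u_i+e_i,\qquad e_i\ge0 .\tag{6}$$
Put $\Xi=m\sum_{t\ge2}\psi_t+\sum_ie_i$. When (6) is summed, the block means telescope to $m(\bar u_J-\bar u_1)$. Thus
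$$L\ge(|D|-2m)\log m+\Xi-C|\alpha|m\gamma\sqrt{\log n}-C\sqrt{mn}\,\|v\|.\tag{7}$$
Also, Jensen's inequality and $e^{w_+}\le1+e^w$ give
$$m\psi_t\ge\tfrac12\sum_{l\in B_t}|u_l-\bar u_t|-m\log2 .\tag{8}$$

*Step 3: boundedness.* Take $m=\lceil N/\log n\rceil$, so that $J\log n=o(n)$. Condition on all $(s_i,s_i^c)$, which fixes the blocks. The $\xi_i$ remain independent, with densities proportional to
$$\exp\{t-e^t-s_it/\gamma^2-t^2/(2\gamma^2)\}.$$
These densities are uniformly bounded when $|s_i|\le\gamma^2/2$, which holds whp for all $i$. Lemma A.1 therefore applies to $w_i=(\xi_i,z_i)$.

Moreover, $\eta_i=s_i+\xi_i$, and the ordering gives
$$\sum_t\sum_{i\in B_t}|s_i-\bar s_t|\le Cm\gamma\sqrt{\log n}=o(n).$$
Consequently, whp,
$$\sum_{i\in I}|\alpha\eta_i+z_i'v-f_i|\ge cn\|(\alpha,v)\|\tag{9}$$
for all $(\alpha,v)$, all block-constant $f$, and all sets $I$ of at least $k+\varepsilon n$ blocked failures.

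On $\mathcal L$, (5) and (7) give $\Xi\le2n\log\log n+o(n)\|\theta\|$. On the other hand, (8) and (9) give $\Xi\ge cn\|\theta\|-n$. Hence, throughout $\mathcal L$,
$$\|\theta\|\le C\log\log n,\qquad\Xi+\sum_{t\ge2}\sum_{l\in B_t}|u_l-\bar u_t|\le Cn\log\log n .\tag{10}$$

*Step 4: curvature.* Fix $\theta\in\mathcal L$, and let $\Gamma=K\log\log n$. Call $B_{t+1}$ good if $\psi_{t+1}\le\Gamma$ and at least half of the $i\in B_t$ have $e_i\le\Gamma$. Let $I$ consist of the indices in good blocks whose $u_l$ is within $\Gamma$ of the block mean. By (10), $|I|\ge k+\varepsilon n$ if $K$ is a large constant.

The second derivative of $L$ in a predictor direction $w$ is $\sum_{i\in D}\mathrm{Var}_i(w)$, where $\mathrm{Var}_i$ uses the weights $e^{u_l-u_i}/S_i$ on the risk set. By (6), such a weight is at least $e^{-3\Gamma}/m$ when $i\in B_t$, $e_i\le\Gamma$ and $l\in I\cap B_{t+1}$. The second derivative is therefore at least
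$$\tfrac12e^{-3\Gamma}\min_f\sum_{l\in I}(w_l-f_l)^2,$$
where $f$ is block-constant. Together with (9) and (10), this proves (a).

*Step 5: the scale.* Put $\kappa_n=\min(\log n,\gamma/\log n)$, which tends to infinity. Use (7) again, now with $m=\lfloor N\kappa_n\rfloor\le n/\log n$. If $\alpha=(\log n)^{-2}$ and $\|v\|\le C\log\log n$, then
$$L\ge|D|\log N+|D|\log\kappa_n-Cn .$$
Whp this exceeds the bound (5). So $\mathcal L$ has no point with $\alpha=(\log n)^{-2}$. It is convex and contains a point with $\alpha=1$, which proves (b).

*Step 6.* The information identity for the partial likelihood gives
$$\mathrm E\|\nabla L(\theta_*)\|^2=\mathrm E\operatorname{tr}\nabla^2L(\theta_*)\le n\,\mathrm E\max_i(\eta_i^2+\|z_i\|^2)\le Cnk\log n .$$
This proves (c). Finally, $\hat H_{jj}\le n\max_{i,j}x_{ij}^2\le Cn\log n$ whp, which proves (d).

**Part (ii).** Apply Lemma A.2 with $a_i=\zeta_i-\eta_i$ and $r=\sqrt\gamma$. On $D$ we have $a_i=-\xi_i$, so the first sum in $\mathcal Q$ is $k^*+o_p(n)$.

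Off $D$ we have $a_i=s_i^c-\eta_i\ge-\xi_i$. Also $P(|s_i^c-\eta_i|\le\gamma^{3/4})\to0$. Dominated convergence shows that the second sum is $o_p(n)$.

Hence whp there is a predictor $u=\eta+Zv$ with $u_i=s_i$ on $D$ and $u_l\le\zeta_l$ for all $l$. Every failure then has the largest predictor in its risk set. From any starting point, $L$ is nonincreasing in this nonzero direction, so it has no unique minimizer. ∎

### A4 Proof of Theorem 3.1 for Logistic Regression

Write $\ell(t)=\log(1+e^{-t})$. The following lemma is also used for the results of Section 4.

**Lemma A.4.** *Let $(g_i,y_i)$ be i.i.d., with $g_i\sim N(0,1)$ and $y_i=\pm1$, and independent of i.i.d. $z_i\sim N_{p-1}(0,I)$. Suppose that*
$$P(y_ig_i<0\mid g_i)\le C_0e^{-R|g_i|},\qquad Rp\le C_0n .$$
*Put $M(b_0,\rho,v)=\sum_i\ell\{y_i(b_0+\rho g_i+z_i'v)\}$. There are $c,C$, depending only on $C_0$, such that if $R,p\ge C$, then with probability at least $1-Ce^{-cp}$ every point with $M\le M(0,R,0)$ satisfies*
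$$1+\|v\|\le C\rho/R .$$

*Proof.* Since $e^{\ell(t)/2}\le1+e^{-t/2}$, the assumption gives $\mathrm Ee^{\ell(Ry_ig_i)/2}\le1+C/R$. Hence $M(0,R,0)\le C_1n/R$ outside an event of probability $e^{-n/R}$.

Let $I=\{i:|g_i|\le K/R\}$, where $K$ is a large constant and $R\ge K$. Outside an event of probability $Ce^{-cp}$, we have $|I|\ge Kn/(4R)$ and, by Lemma A.1,
$$\sum_{i\in I}|b_0+z_i'v|\ge c_1|I|(|b_0|+\|v\|)\quad\text{for all }(b_0,v).$$
The constant $c_1$ is absolute. Also $|\mathrm E(y_i\mid i\in I)|\le4C_0/K$ and $p/|I|\le4C_0/K$. For large $K$, with a probability bound of the same form,
$$\Big|\sum_{i\in I}y_i\Big|\le c_1|I|/4,\qquad\Big\|\sum_{i\in I}y_iz_i\Big\|\le c_1|I|/4 .$$

Now
$$\ell(yu)=\log\{2\cosh(u/2)\}-yu/2\ge\tfrac12\log2+|u|/4-yu/2 .$$
Summing over $I$ gives
$$M\ge|I|\{c_2(1+\|v\|)-K|\rho|/R\},$$
with $c_2$ absolute. If $K\ge8C_1/c_2$, then $M(0,R,0)\le c_2|I|/2$. So $1+\|v\|\le C|\rho|/R$ on the sublevel set. That set is convex and contains $(0,R,0)$, so $\rho>0$ throughout it. ∎

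Put $t_i=y_i\eta_i$ and $\tilde z_i=-y_iz_i$. The matrix $\tilde Z$ is standard Gaussian and independent of $(t,y)$. The density of $\eta_i$, multiplied by $\gamma$, converges boundedly to $(2\pi)^{-1/2}$. Dominated convergence and Chebyshev's inequality give
$$\frac1N\sum_iF(t_i,y_i,G_i)\ \xrightarrow{p}\ \frac1{\sqrt{2\pi}}\sum_{y=\pm1}\int\mathrm EF(t,y,G)\,\sigma(t)\,dt,\tag{11}$$
whenever the corresponding integrals of $|F|$ and $F^2$ are finite.

**Part (ii).** Apply Lemma A.2 to $\tilde Z$, with $D=\emptyset$, $r=1$ and $a_i=s_*t_i$. By (11), $\mathcal Q=(c_*+o_p(1))N$. So whp there is $v$ with $y_i(s_*\eta_i+z_i'v)\ge0$ for all $i$. The loss is nonincreasing in this direction, and the estimator does not exist.

**Part (i).** Let $k\le(c_*-\varepsilon)N$. Then $\gamma^2\le Cn/\gamma$, so $N\ge cn^{2/3}$. We verify Lemma A.3 with $\nu=N$.

Fix $\delta>0$, and put
$$\mathcal W=\{w\in[0,K]^n:|w't|\le\delta N,\ |w'y|\le\delta N\},\qquad w_i^0=\min\{(G_i-s_*t_i)_+,K\}.$$
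Let $n\to\infty$ and then $K\to\infty$. By (11) and $\Psi'(s_*)=0$,
$$N^{-1}\big(t'w^0,\ y'w^0,\ \|w^0\|^2,\ G'w^0\big)\to(0,0,c_*,c_*).$$
For a large fixed $K=K(\delta)$, therefore, whp $w^0\in\mathcal W$ and $G'w^0-\|w^0\|\,\|h\|>c_3N$, where $h\sim N_{k-1}(0,I)$. The constant $c_3>0$ does not depend on $\delta$.

By (2), whp $\max_{w\in\mathcal W}w'\tilde Zv\ge c_3N\|v\|$ for all $v$. Since $\ell(t)\ge(-t)_+$, it follows that
$$KL(\theta)\ge c_3N\|v\|-\delta N(|a|+|\alpha|).\tag{12}$$

Next use the rows with $|\eta_i|\le1$, whose number is of order $N$. By (11) and a finite net of the unit circle, the sum of $(-ay_i-\alpha t_i)_+$ over these rows is at least $cN(|a|+|\alpha|)$. The sum of $|z_i'v|$ over them is at most $CN\|v\|$. Thus
$$L(\theta)\ge cN(|a|+|\alpha|)-CN\|v\|,\tag{13}$$
with constants independent of $\delta$. For small $\delta$, (12) and (13) imply $L(\theta)\ge cN\|\theta\|$. By (11), $L(\theta_*)\le CN$ whp. Hence $\|\theta\|\le C$ on $\mathcal L$.

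Choose a constant $K'$ such that whp the number $n'$ of rows with $|\eta_i|\le K'$ satisfies $n'\asymp N$ and $n'\ge4k$. On these rows, $\sum u_i^2\le Cn'$ uniformly over $\mathcal L$. So at least half of them have $\sigma'(u_i)\ge c$. Lemma A.1, with $w_i=(\eta_i,z_i)$ and one block, gives $\nabla^2L\succeq cNI$ on $\mathcal L$. This proves (a).

Lemma A.4 with $R=\gamma$, $p=k$ and $\rho=\alpha\gamma$ gives $\hat\alpha\ge c$, which is (b). For (c), note that
$$\mathrm E\|\nabla L(\theta_*)\|^2=n\,\mathrm E\{\sigma'(\eta_i)(\eta_i^2+k)\}\le CNk .$$
Finally, $\sigma'(u)\le\ell(yu)$. Hence $\hat H_{jj}\le L(\hat\theta)\max_{i,j}x_{ij}^2\le CN\log n$ whp, which is (d). ∎

**Proof of Corollary 3.2.** The claim about $p_j$ follows from Theorem 3.1(i).

A bootstrap sample contains $(1-e^{-1}+o_p(1))n$ distinct subjects. Given their indices, they form an i.i.d. sample to which part (ii) applies. Multiplicities do not affect the directions found in the logistic and Cox proofs. They do not affect the Poisson bounds either, because they are at least one and sum to $n$.

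Hence the unconditional probability that a bootstrap sample selects any variable tends to zero. This probability bounds $\mathrm E\max_j\hat p_j$. ∎

### A5 Proofs of Theorem 4.1 and Theorem 4.2(i)

**Theorem 4.1.** For large $n$, A2 gives $\gamma\ge R$, and therefore
$$P(y_ig_i<0\mid g_i)\le e^Be^{-R|g_i|}.$$
Also $Rk\le n$, so $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ outside an event of probability $Ce^{-ck}$. With the same probability bound both labels occur, and the constrained maximizer is unique.

The point $(b_0,\rho,v)=(0,R,0)$ is feasible, and every feasible point has $\rho\le2R$. Lemma A.4 gives $\tilde\rho\ge cR$ and $\|\tilde v\|\le C$, with constants independent of $A$. By (3) with $t=2\sqrt{\log k}$, whp
$$\max_j|\tilde\beta_j-(\tilde\rho/\gamma)\beta_j|\le C\sqrt{\log k/k}.$$
Since $\gamma\le C\sqrt k$, null variables have $|\tilde T_j|\le C\sqrt{\log k}$. Active variables have $\operatorname{sign}(\beta_j)\tilde T_j\ge(cA^2-C)\sqrt{\log k}$. The result follows for large $A$. ∎

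**Theorem 4.2(i).** Split the sample into two halves. Let $\bar m_j$ be the average of $y_ix_{ij}$ over the first half. Gaussian integration by parts gives $\mathrm E\bar m_j=2\beta_j\mathrm E\sigma'(\eta_i)$. Since $1\le\gamma\le2\sqrt{k_1}$, we have $2\mathrm E\sigma'(\eta_i)\ge c_0/\sqrt{k_1}$ for an absolute $c_0>0$.

Let $S=\{j:|\bar m_j|>c_0/(2\sqrt{k_1})\}$, with the signs of the $\bar m_j$. The summands are sub-Gaussian, so each decision is wrong with probability at most $2e^{-cn/k_1}$. If $k_1\le\sqrt k$, a union bound finishes the proof.

Suppose that $k_1>\sqrt k$. For large $C$, the expected number of errors is at most $2k_1e^{-\sqrt{\log k}}$. Hence whp
$$|S\,\triangle\,\boldsymbol j_*|\le k_1/\log^2k .$$
Condition on such an $S$. For each $j$, use the second half of the sample to compute the constrained estimator on the variables $S\cup\{j\}$, with $R=A^2\sqrt{\log k}$. Select $j$, with the fitted sign, if its coefficient exceeds $A\sqrt{\log k/k_1}$ in absolute value.

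This submodel has dimension $p\in[k_1/2,2k_1]$. Its true predictor has variance $\gamma_j^2\in[k_1/2,4k_1]$. The omitted variables contribute independent normal noise of variance at most $4k_1/\log^2k$. Thus
$$y_i=\operatorname{sign}(\gamma_jg_i+\epsilon_i),$$
where $g_i$ is now the standardized predictor of the submodel, and $\epsilon_i$ is the sum of this noise and a standard logistic variable.

For large $k$, $\mathrm Ee^{\pm R\epsilon_i/\gamma_j}\le2$. Markov's inequality gives the first condition of Lemma A.4 with $C_0=2$, and the second holds for large $C$.

Argue as for Theorem 4.1. Outside an event of probability $Ce^{-ck_1}+2k^{-2}$, the fitted coefficient of $j$ is within $C\sqrt{\log k/k_1}$ of $(\tilde\rho/\gamma_j)\beta_j$, and $\tilde\rho\ge cR$. For a large absolute $A$, the decision is then correct. A union bound over $j$ completes the proof. ∎

### A6 Proof of Theorem 4.2(ii)

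By passing to subsequences, we may treat two cases separately.

Suppose first that $\log(k/k_1)\ge\sqrt{\log k}$. Given the covariates and any auxiliary randomness, a procedure has at most $2^n$ possible outputs. Its success probability, averaged over all supports with coefficients equal to one, is at most
$$2^n\Big/\binom k{k_1}\le2^n(k_1/k)^{k_1}.$$
This tends to zero for small $c$.

Now suppose that $k_1>ke^{-\sqrt{\log k}}$. A procedure may ignore observations, so it suffices to treat $n=\lfloor c_0k_1\sqrt{\log k}\rfloor$ for a small absolute $c_0$. Put $m=k_1-1$. Then
$$n/m\to\infty,\qquad m=n^{1-o(1)},\qquad\log n\sim\log k .$$

*Step 1: the prior.* Let the first $m$ coefficients $w$ be i.i.d. on $(1,2)$, with density proportional to $\exp[-1/\{(t-1)(2-t)\}]$. Their joint density $\varphi$ is smooth and compactly supported. Each coordinate of $\nabla\log\varphi$ has finite moments of all orders.

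Let $X$ consist of the first $m$ columns of the design. Fix $j>m$, and let $x\in\mathbb R^n$ be column $j$. For $0\le t\le1$, let $P_t$ be the joint law of $w$ and the data when
$$\eta=Xw+tx .$$
We shall show that every event $E$ determined by the data and the auxiliary randomness satisfies
$$P_1(E)\le\sqrt k\,\{P_0(E)+1/k\}.\tag{14}$$

This suffices. The law $P_0$ does not depend on $j$, and the events $E_j=\{\check{\boldsymbol j}=\{1,\dots,m,j\}\}$ are disjoint. Averaging (14) over the $k-m\ge k/2$ choices of $j$ bounds the average success probability by $3/\sqrt k$. Under each $P_1$, the parameter lies in $\mathcal B(k,k_1)$.

*Step 2: a compensating vector field.* Let $\varepsilon$ be a small absolute constant. Put $u=Xw$ and $\tau=\varepsilon m^{3/2}/n=n^{1/2-o(1)}$, and define
$$d_i=\frac{1+u_i^2}{\tau^2},\qquad\mathbf D=\operatorname{diag}(d_i),\qquad\mathbf M=\frac{XX'}m+\mathbf D,\qquad V(w)=\frac{X'\mathbf M^{-1}x}m .$$
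Then $x-XV=\mathbf D\mathbf M^{-1}x$.

Let $p_t=\prod_i\sigma(y_i\eta_i)$ and $r_i=y_i\sigma(-y_i\eta_i)$. We have
$$\partial_tp_t=p_t\,r'x=V'\nabla_wp_t+p_t\,r'\mathbf D\mathbf M^{-1}x .$$
Integrate by parts in $w$, as in the van Trees inequality (Gill and Levit, 1995). The event $E$ does not involve $w$, and the boundary terms vanish. Hence
$$\frac d{dt}P_t(E)=\mathrm E_t\{I(E)(S_1-S_2)\},\tag{15}$$
where
$$S_1=r'\mathbf D\mathbf M^{-1}x,\qquad S_2=\operatorname{div}V+V'\nabla\log\varphi .$$

Since $\partial\mathbf M/\partial w_l=\operatorname{diag}(2u_iX_{il}/\tau^2)$, differentiation gives $\operatorname{div}V=-f'\mathbf M^{-1}x$, where
$$f_i=\frac{2u_i}{\tau^2}h_i,\qquad h_i=(XX'\mathbf M^{-1}/m)_{ii}=1-d_i(\mathbf M^{-1})_{ii}.$$
Therefore
$$S_2=s'x,\qquad s=\mathbf M^{-1}(X\nabla\log\varphi/m-f).$$
The vector $s$ depends only on $(X,w)$. Under every $P_t$, the conditional law of $S_2$ given $(X,w)$ is thus $N(0,\|s\|^2)$.

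*Step 3: the size of $s$.* Call an event typical if its complement has probability $O(n^{-K})$ for every $K$, uniformly in $t$. By Gaussian tail bounds and Rosenthal's inequality, typically every row $X_i$ satisfies $\|X_i\|^2\le2m$, and $\|\nabla\log\varphi\|^2\le Cm$.

Given $w$, the $u_i$ are i.i.d. normal with variance at least $m$. So $\mathrm E\{(1+d_i)^{-1}\mid w\}\le\pi\tau/\sqrt{2\pi m}$. With $\mathbf B=(I+\mathbf D)^{-1/2}$, Bernstein's inequality shows that typically
$$\operatorname{tr}\mathbf B^2\le2\varepsilon m .\tag{16}$$

Given $(w,u)$, we have $XX'\succeq Z_0Z_0'$, where $Z_0$ is an $n\times(m-1)$ standard Gaussian matrix formed from the components orthogonal to $w$. The columns of $\mathbf BZ_0$ are i.i.d. $N(0,\mathbf B^2)$.

We use the following consequence of Koltchinskii and Lounici (2017). For $m-1$ centered Gaussian vectors with covariance $\Gamma\preceq I$, and any $\lambda\ge\max(1,\operatorname{tr}\Gamma)$, the sample second-moment matrix is within $C(\sqrt{\lambda/m}+\lambda/m)$ of $\Gamma$ with probability at least $1-e^{-\lambda}$.

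Take $\lambda=2\varepsilon m$ with $\varepsilon$ small. Then typically
$$\mathbf B\mathbf M\mathbf B\succeq\mathbf B^2-\tfrac12I+\mathbf B\mathbf D\mathbf B=\tfrac12I,$$
and hence $\|\mathbf M^{-1}\|\le2$.

Next, $1/\mathbf M_{ii}\le(\mathbf M^{-1})_{ii}\le1/d_i$ and $\mathbf M_{ii}\le2+d_i$. These give $0\le h_i\le2/(1+d_i)$. By (16),
$$\|f\|^2\le\frac{16}{\tau^2}\sum_i\frac1{1+d_i}\le C\frac{n^2}{m^2}.$$
Also $\|\mathbf M^{-1}X\|^2\le m\|\mathbf M^{-1}\|\le2m$. Thus typically
$$\|s\|\le Cn/m,\tag{17}$$
with an absolute constant $C$.

*Step 4: the size of $S_1$.* The following hold typically:

- $\|x\|\le2\sqrt n$ and $\max_i|x_i|\le\log n$;
- at most $2nm^{-1/2}\log^2n$ indices have $|u_i|\le\log^2n$;
- every other index has $y_i=\operatorname{sign}u_i$, and hence $|r_i|\le e^{-|u_i|/2}$.

It follows that $\|\mathbf Dr\|^2\le\tau^{-4}n^{1/2+o(1)}$. Therefore, typically,
$$|S_1|\le2\|\mathbf Dr\|\,\|x\|\le n^{-1/4+o(1)}.\tag{18}$$

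*Step 5: conclusion.* The bound $\|\mathbf M^{-1}\|\le\tau^2\le n$ always holds. So $\mathrm E_t(S_1-S_2)^2\le n^C$ for an absolute $C$.

Put $\Theta=C_1(n/m)\sqrt{\log n}$, where $C_1$ is a large absolute constant. By (17), (18), the conditional normality of $S_2$ and the Cauchy–Schwarz inequality,
$$\mathrm E_t\{|S_1-S_2|\,I(|S_1-S_2|>\Theta)\}\le1/k$$
for large $k$, uniformly in $t$. By (15),
$$\frac d{dt}P_t(E)\le\Theta P_t(E)+1/k,\qquad\text{so}\qquad P_1(E)\le e^\Theta\{P_0(E)+1/k\}.$$
Finally, $\Theta\sim C_1c_0\log k$. Taking $c_0<1/(2C_1)$ proves (14). ∎
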